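\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pt}{\partial_t}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Insensitizing the local Dirichlet energy of a reaction-diffusion equation with dynamic boundary conditions and large sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a reaction-diffusion equation with dynamic boundary conditions and a sentinel made of the gradient of the state in part of the bulk and its tangential gradient on part of the boundary. Santos, Carre\~no and Morales asked whether this functional can be insensitized. We assume that the control region meets the bulk observation region and that the bulk reaction is not affine. We prove that every bounded trajectory whose observed energy is exponentially flat at $t=0$ can be made insensitive by changing it only in a small ball and for a short time. The dimension and the bounded potentials are arbitrary, and there is no smallness or growth condition. For dissipative power reactions and zero initial data, this gives insensitizing controls for bounded sources of any size that decay exponentially at $t=0$. The proof uses rapidly oscillating controls, which the reaction converts into a force on the adjoint state. For the linear equation we obtain insensitizing controls when the potentials do not depend on time, and a counterexample with a small time-dependent potential.
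\end{abstract}

\section{Introduction}
Fix $T>0$ and a bounded connected open set $\Omega\subset\RR^d$, $d\geq2$, with smooth boundary $\Gamma$. Put $Q:=\Omega\times(0,T)$, $\Sigma:=\Gamma\times(0,T)$ and, for $\omega\subset\Omega$, $Q_\omega:=\omega\times(0,T)$. We study the system
\begin{align}\label{eq:main}
\begin{cases}
\pt y-\Delta y+Ry+F(y)=f+\one_\omega v&\text{in }Q,\\
\pt y_\Gamma+\partial_\nu y-\Delta_\Gamma y_\Gamma+R_\Gamma y_\Gamma+F_\Gamma(y_\Gamma)=f_\Gamma&\text{on }\Sigma,\\
y|_\Gamma=y_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)(\cdot,0)=(y^0,y^0_\Gamma)+\tau(\hat y^0,\hat y^0_\Gamma)&\text{in }\Omega\times\Gamma.
\end{cases}
\end{align}
The potentials $(R,R_\Gamma)\in L^\infty(Q)\times L^\infty(\Sigma)$, the reactions $F,F_\Gamma\in C^1(\RR)$, the sources $(f,f_\Gamma)\in L^2(Q)\times L^2(\Sigma)$ and the bounded initial state $(y^0,y_\Gamma^0)$ are given. The small number $\tau$ and the direction $(\hat y^0,\hat y^0_\Gamma)$ are unknown, and $v\in L^2(Q_\omega)$ is the control. The model case is
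\begin{align}\label{eq:powers}
F(s)=|s|^{p-1}s,\qquad F_\Gamma(s)=|s|^{q-1}s,\qquad p,q>1.
\end{align}

Our sentinel is the Dirichlet energy contained in two open sets $\OO\subseteq\Omega$ and $\GG\subseteq\Gamma$:
\begin{align}\label{eq:Psi}
\Psi(y,y_\Gamma):=\frac12\int_0^T\!\!\int_\OO|\nabla y|^2\,dx\,dt+\frac12\int_0^T\!\!\int_\GG|\nabla_\Gamma y_\Gamma|^2\,dS\,dt .
\end{align}

\begin{definition}\label{def:ins}
A control $v\in L^2(Q_\omega)$ is admissible if \eqref{eq:main} with $\tau=0$ has a bounded weak solution on $(0,T)$, called its trajectory. If $F=F_\Gamma=0$, boundedness is not required. An admissible control insensitizes $\Psi$ if the solutions of \eqref{eq:main} satisfy
\begin{align}\label{eq:ins}
\frac{d}{d\tau}\Psi(y,y_\Gamma)\Big|_{\tau=0}=0\qquad\forall\,(\hat y^0,\hat y^0_\Gamma)\in L^\infty(\Omega)\times L^\infty(\Gamma).
\end{align}
\end{definition}

In the linear case and in the case \eqref{eq:powers}, condition \eqref{eq:ins} then holds for all square integrable directions (Lemma \ref{lem:opt}).

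Insensitizing controls go back to J.-L. Lions \cite{Lions}. For the $L^2$ norm of the state, approximate ones were obtained in \cite{BF} and exact ones in \cite{dT}, where it is also shown that the initial data cannot be arbitrary. Large sources are allowed in \cite{BGP} for reactions that grow only slightly faster than linearly. For dynamic boundary conditions, null controllability was proved in \cite{MMS}, and the $L^2$ sentinel was treated in \cite{ZYG}.

A sentinel containing the gradient leads to a coupling of second order. Guerrero \cite{Gu} handled the linear heat equation with constant coefficients and Dirichlet conditions, by a Carleman estimate for the Laplacian of the adjoint state. A local result for the Ginzburg--Landau equation is given in \cite{ST}. Bounded variable coefficients are allowed in the recent work \cite{BER} on stochastic systems, but there the control must act on a set where the state, and not its gradient, is observed.

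The work closest to ours is that of Santos, Carre\~no and Morales \cite{SCM}. They replace $|\nabla y|^2$ by $|y|^2$ in \eqref{eq:Psi} and insensitize this functional in the case \eqref{eq:powers}, for small sources, $d\in\{2,3\}$ and $p,q>5/2$ (with $p,q\leq4$ if $d=3$). In \cite[Section 6.2]{SCM} they leave the case of $\Psi$ open. The method of \cite{Gu} meets the obstacle that $\Delta_\Gamma\varphi_\Gamma$ is not the trace of $\Delta\varphi$.

We solve this problem in the class of bounded trajectories, without smallness. It turns out that linearization at zero cannot give such a result, since the linear problem is unsolvable for some potentials. The controls that we construct rely on the reaction term.

\subsection{Functional setting}
Let $\LL^r:=L^r(\Omega)\times L^r(\Gamma)$, which is the $L^r$ space of the measure $dx+dS$ on $\overline\Omega$. The scalar product and norm of $\LL^2$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. We set
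\[
\HH^1:=\{(y,y_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):y|_\Gamma=y_\Gamma\},\qquad \HH^{-1}:=(\HH^1)',
\]
and $\WW(t_-,t_+):=L^2(t_-,t_+;\HH^1)\cap H^1(t_-,t_+;\HH^{-1})$. This last space embeds continuously in $C([t_-,t_+];\LL^2)$ and compactly in $L^2(t_-,t_+;\LL^2)$. Weak solutions are taken in $\WW$ unless stated otherwise.

From now on a pair such as $(y,y_\Gamma)$ or $(R,R_\Gamma)$ is denoted by its first letter. Products are taken componentwise, and $\FF(y):=(F(y),F_\Gamma(y_\Gamma))$. A function $w$ with compact support in $\Omega$ is identified with $(w,0)$. Define $A,K:\HH^1\to\HH^{-1}$ by
\begin{align*}
\langle Ay,\psi\rangle&:=\int_\Omega\nabla y\cdot\nabla\psi\,dx+\int_\Gamma\nabla_\Gamma y_\Gamma\cdot\nabla_\Gamma\psi_\Gamma\,dS,\\
\langle Ky,\psi\rangle&:=\int_\OO\nabla y\cdot\nabla\psi\,dx+\int_\GG\nabla_\Gamma y_\Gamma\cdot\nabla_\Gamma\psi_\Gamma\,dS.
\end{align*}
Note that $Kw=Aw=-\Delta w$ when $w$ has compact support in $\OO$. For a bounded potential $V=(V,V_\Gamma)$ we write
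\[
L_V:=\pt+A+V,\qquad L_V^*:=-\pt+A+V.
\]
Thus \eqref{eq:main} reads $L_Ry+\FF(y)=f+\one_\omega v$, and $\Psi(y)=\frac12\int_0^T\langle Ky,y\rangle\,dt$.

\subsection{Main results}
We use two hypotheses.
\begin{itemize}
\item[{\bf (H1)}] The sets $\omega\Subset\Omega$, $\OO\subseteq\Omega$ and $\GG\subseteq\Gamma$ are open, and $\omega\cap\OO\neq\emptyset$. The set $\GG$ may be empty.
\item[{\bf (H2)}] $F,F_\Gamma\in C^1(\RR)$, and $F$ is not affine.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume {\bf (H1)} and {\bf (H2)}, and let $B\Subset\omega\cap\OO$ be a ball. There is $M>0$, depending only on $\Omega$ and $B$, with the following property. Let $\bar v$ be an admissible control whose trajectory $\bar y$ satisfies
\begin{align}\label{eq:flat}
\int_0^t\langle K\bar y,\bar y\rangle\,ds=O(e^{-2M/t})\qquad\text{as }t\to0^+.
\end{align}
Then, for every $T_0\in(0,T)$, there is a control $v$ that insensitizes $\Psi$ and whose trajectory $y$ satisfies
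\[
(y,v)=(\bar y,\bar v)\quad\text{outside }B\times(0,T_0).
\]
\end{theorem}

In particular $y(T)=\bar y(T)$, so any target reached by $\bar v$ is also reached by $v$. For the equation of \cite{SCM} we obtain the following.

\begin{corollary}\label{cor:powers}
Assume {\bf (H1)}, \eqref{eq:powers} and $y^0=0$. For every bounded source $f$ with $e^{M/t}f\in L^2(0,T;\LL^2)$, there is a control that insensitizes $\Psi$.
\end{corollary}

The sources are bounded here, whereas those of \cite{SCM} are only square integrable. On the other hand, their size is arbitrary, and so are $d\geq2$ and $p,q>1$.

The next theorem concerns the linear equation. Its second part shows that {\bf (H2)} cannot be dropped.

\begin{theorem}\label{thm:linear}
Assume {\bf (H1)}, $F=F_\Gamma=0$ and $y^0=0$.
\begin{itemize}
\item[(a)] If $R$ and $R_\Gamma$ do not depend on $t$, then for every $f$ with $e^{M/t}f\in L^2(0,T;\LL^2)$ there is a control that insensitizes $\Psi$.
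\item[(b)] Let $\OO\setminus\overline\omega\neq\emptyset$ and $R_\Gamma=f_\Gamma=0$. There are $R\in C(\overline Q)$ of arbitrarily small norm and $f\in C_c^\infty(Q)$ for which no control insensitizes $\Psi$.
\end{itemize}
\end{theorem}

Finally, the modification in Theorem \ref{thm:main} may be unable to stay small, even when the source tends to zero.

\begin{proposition}\label{prop:quad}
Let $\OO=\Omega$, $\GG=\Gamma$, $R=R_\Gamma=0$ and $F(s)=F_\Gamma(s)=s^2$. There is $\delta=\delta(\Omega,T)>0$ such that, if the trajectory $y$ of an insensitizing control satisfies $\|y\|_\infty\leq\delta$, then $y$ does not depend on $x$. In that case $f$ does not depend on $x$ outside $\omega$.
\end{proposition}

As usual \cite{BF}, a control insensitizes $\Psi$ exactly when the adjoint state of its trajectory, defined by
\begin{align}\label{eq:z}
L^*_{R+\FF'(y)}z=Ky,\qquad z(T)=0,
\end{align}
satisfies $z(0)=0$. We look for $y=\bar y+w$ with $w$ supported in $B$, and read $v$ off the equation at the end. The function $w$ enters \eqref{eq:z} through the source $-\Delta w$ and through the potential. The source alone is a poor control, since it is orthogonal to all harmonic functions.

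We split $(0,T)$ at a small time $t_1$. On $(0,t_1)$ the source does suffice, provided that $w(t_1)$ is left free and $z(t_1)$ is close to $w(t_1)$. On $(t_1,T)$ we let $w$ oscillate rapidly. Because the coupling has the same order as the equation, $z$ oscillates too, and the product $F'(y)z$ acquires a nonzero average. We show that this average can imitate any force. A fixed point argument joins the two parts.

Several ingredients have known antecedents. Fictitious controls were used for parabolic systems in \cite{GP}. Nonlinear couplings give local null controllability where the linear test fails in \cite{CGR,LT}. The creation of new directions by fast oscillations comes from geometric control, see \cite{Liu,AS}. A counterexample in the spirit of Theorem \ref{thm:linear}(b), for first-order couplings, appears in \cite{DL}.

Section \ref{sec:prelim} collects preliminary facts. The interval $(0,t_1)$ is treated in Section \ref{sec:obs} and the interval $(t_1,T)$ in Section \ref{sec:osc}. Theorem \ref{thm:main} and Corollary \ref{cor:powers} are proved in Section \ref{sec:proof}, and the other two statements in Section \ref{sec:role}. Section \ref{sec:comments} contains some comments.

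\section{Preliminary results}\label{sec:prelim}
We fix the ball $B\Subset\omega\cap\OO$, and denote by $B_0$ the concentric ball of half the radius.

\subsection{Elementary results}
Let $0\leq t_-<t_+\leq T$ and $\|V\|_\infty\leq\Lambda$. By the variational theory, the equation $L_V\psi=g$ with prescribed $\psi(t_-)\in\LL^2$ has a unique solution, and
\begin{align}\label{eq:energy}
\sup_t\|\psi(t)\|+\|\psi\|_{\WW(t_-,t_+)}\leq C(\Lambda,T)\big(\|\psi(t_-)\|+\|g\|_{L^2(t_-,t_+;\HH^{-1})}\big).
\end{align}
The same holds backward in time for $L_V^*$, and a bounded drift term may be added. If $g=0$, the maximum principle gives $\|\psi\|_\infty\leq e^{\Lambda T}\|\psi(t_-)\|_\infty$, and backward uniqueness holds: $\psi(t_+)=0$ implies $\psi=0$ (see \cite{BT}). For $z,\psi\in\WW(t_-,t_+)$ we have
\begin{align}\label{eq:dual}
(z(t_-),\psi(t_-))=(z(t_+),\psi(t_+))+\int_{t_-}^{t_+}\big(\langle L_V^*z,\psi\rangle-\langle L_V\psi,z\rangle\big)\,dt .
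\end{align}

Carleman estimates enter only through the following known inequality, a quantitative form of the result of \cite{MMS}.

\begin{proposition}[{see \cite{KM} and \cite[Theorem 4.5]{BCMO}}]\label{prop:cost}
There are $C_0=C_0(\Omega,B_0)>0$ and $C=C(\Omega,B_0,\Lambda,T)$ such that every solution of $L_V\psi=0$ on $(t_-,t_+)$ satisfies
\[
\|\psi(t_+)\|\leq Ce^{C_0/(t_+-t_-)}\|\psi\|_{L^2(B_0\times(t_-,t_+))}.
\]
\end{proposition}

We shall pass to weak limits in the coefficients by means of the next lemma.

\begin{lemma}\label{lem:stab}
Let $g\in L^2(t_-,t_+;\HH^{-1})$. Suppose that $V_n\rightharpoonup V$ weakly-$*$ in $L^\infty$, that $b_n\rightharpoonup b$ in $L^2(t_-,t_+;\LL^2)$, and that the vector fields $e_n$ tend to $0$ in $L^\infty(\Omega\times(t_-,t_+))^d$. If
\[
L_{V_n}^*z_n+e_n\cdot\nabla z_n=g+b_n,\qquad L_V^*z=g+b,
\]
and $z_n(t_+)\to z(t_+)$ in $\LL^2$, then $z_n\to z$ in $C([t_-,t_+];\LL^2)$.
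\end{lemma}
\begin{proof}
The sequence $z_n$ is bounded in $\WW$, hence relatively compact in $L^2(t_-,t_+;\LL^2)$. Every limit point solves the problem for $z$, so $z_n\to z$ in that space. Moreover $r_n:=(-\pt+A)(z_n-z)$ is bounded in the same space. Testing with $z_n-z$ gives
\[
\sup_t\|z_n(t)-z(t)\|^2\leq\|z_n(t_+)-z(t_+)\|^2+2\int_{t_-}^{t_+}\|r_n\|\,\|z_n-z\|\,dt\to0.\qedhere
\]
\end{proof}

\subsection{The optimality system}
\begin{lemma}\label{lem:opt}
Let $v$ be admissible, with trajectory $y$ and adjoint state $z$, and let $\hat y^0\in\LL^\infty$. Then the solution $y_\tau$ of \eqref{eq:main} exists on $(0,T)$ for small $\tau$, and
\[
\frac{d}{d\tau}\Psi(y_\tau)\Big|_{\tau=0}=(z(0),\hat y^0).
\]
In the linear case and in the case \eqref{eq:powers}, this holds for all $\hat y^0\in\LL^2$.
\end{lemma}
\begin{proof}
Whenever $y_\tau$ exists, $\psi_\tau:=(y_\tau-y)/\tau$ solves
\[
L_R\psi_\tau+V_\tau\psi_\tau=0,\qquad\psi_\tau(0)=\hat y^0,\qquad V_\tau:=\int_0^1\FF'(y+s\tau\psi_\tau)\,ds.
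\]
Let $\psi$ solve $L_{R+\FF'(y)}\psi=0$ with $\psi(0)=\hat y^0$. It is enough to show that $\psi_\tau\rightharpoonup\psi$ in $L^2(0,T;\HH^1)$. Indeed, by \eqref{eq:dual} we then have
\[
\frac{\Psi(y_\tau)-\Psi(y)}{\tau}=\int_0^T\langle Ky,\psi_\tau\rangle\,dt+O(\tau)\to\int_0^T\langle Ky,\psi\rangle\,dt=(z(0),\hat y^0).
\]

In the linear case $\psi_\tau=\psi$. If $y$ and $\hat y^0$ are bounded, modify $F$ and $F_\Gamma$ for $|s|>\|y\|_\infty+1$ so that their derivatives become bounded. The modified problem has a global solution, and $\psi_\tau$ is uniformly bounded by the maximum principle. Hence $y_\tau$ solves the original problem for small $\tau$, and $V_\tau\to\FF'(y)$ uniformly. The convergence follows from \eqref{eq:energy}.

In the case \eqref{eq:powers} with $\hat y^0\in\LL^2$, the monotonicity method gives a unique solution $y_\tau$ in $C([0,T];\LL^2)\cap L^2(0,T;\HH^1)\cap(L^{p+1}(Q)\times L^{q+1}(\Sigma))$. Since $V_\tau\geq0$, the energy identity bounds $\psi_\tau$ in $L^2(0,T;\HH^1)$ and $V_\tau\psi_\tau^2$ in $L^1$. On the set $\{|\tau\psi_\tau|>1\}$, the $L^1$ norm of $V_\tau\psi_\tau$ is therefore $O(\tau)$. The functions $V_\tau\one_{\{|\tau\psi_\tau|\leq1\}}$ are uniformly bounded and tend to $\FF'(y)$ in measure. Passing to the limit against smooth test functions, we see that every weak limit point of $\psi_\tau$ equals $\psi$.
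\end{proof}

\section{Null controllability near the initial time}\label{sec:obs}
Fix the smallest integer $k>2+d/2$. Then $H_0^k(B_0)$ embeds compactly in the space $C_0^2$ of $C^2$ functions on $\RR^d$ supported in $\overline{B_0}$. In this section $0<t_1\leq T$ and $\|V\|_\infty\leq\Lambda$. The constants $C,C_1,C_2$ depend only on $\Omega,B,\Lambda,T$, and not on $t_1$.

\subsection{Observability inequality}
For a solution of $L_V\psi=0$ on $(0,t_1)$, set
\[
U_\psi(t):=\Big(\psi(t)-\int_t^{t_1}V\psi\,ds\Big)\Big|_{B_0},\qquad\mathcal N(\psi):=\|U_\psi\|_{L^2(0,t_1;H^{-k}(B_0))}.
\]
Observe that $\pt U_\psi=\Delta\psi$ and $U_\psi(t_1)=\psi(t_1)$ in $B_0$.

\begin{proposition}\label{prop:obs}
There is $M_0=M_0(\Omega,B)$ such that
\[
\|\psi(t)\|\leq Ce^{M_0/t}\,\mathcal N(\psi)\qquad\forall\,t\in(0,t_1].
\]
\end{proposition}
\begin{proof}
\noindent$\bullet$ \textit{Step 1: An interpolation inequality.}
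Let $r_0$ be the radius of $B_0$, let $\varepsilon\in(0,1]$, and put $\ell:=r_0\varepsilon^2/2$. For $u\in L^2(B_0)$, let $S_\varepsilon u$ be the standard mollification of $u$ at scale $\ell$ in the concentric ball of radius $r_0-\ell$, and zero in the remaining shell. With $m:=2k+d$ and all norms taken on $B_0$,
\[
\|S_\varepsilon u\|_{L^2}\leq\|u\|_{L^2},\qquad\|S_\varepsilon u\|_{L^2}\leq C\varepsilon^{-m}\|u\|_{H^{-k}},\qquad\|u-S_\varepsilon u\|_{L^2}\leq C\varepsilon\|u\|_{H^1}.
\]
The second bound holds because the mollifier has $H^k$ norm $O(\ell^{-k-d/2})$. For the third, the trace inequality on concentric spheres bounds the contribution of the shell by $C\ell^{1/2}\|u\|_{H^1}$.

In $B_0$ we have $\psi=(\psi-S_\varepsilon\psi)+S_\varepsilon U_\psi+S_\varepsilon\int_t^{t_1}V\psi\,ds$. Hence
\[
\|\psi(t)\|_{L^2(B_0)}\leq C\varepsilon\|\psi(t)\|_{\HH^1}+C\varepsilon^{-m}\|U_\psi(t)\|_{H^{-k}(B_0)}+\Lambda\int_t^{t_1}\|\psi\|_{L^2(B_0)}\,ds.
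\]
Gronwall's lemma and \eqref{eq:energy} give $\|\psi\|_{L^2(B_0\times(t_-,t_1))}\leq C\varepsilon\|\psi(t_-)\|+C\varepsilon^{-m}\mathcal N(\psi)$. By Proposition \ref{prop:cost}, there is $C_1\geq1$ such that
\begin{align}\label{eq:interp}
\|\psi(t_+)\|\leq C_1e^{C_0/(t_+-t_-)}\big(\varepsilon\|\psi(t_-)\|+\varepsilon^{-m}\mathcal N(\psi)\big)
\end{align}
for all $0\leq t_-<t_+\leq t_1$ and $\varepsilon\in(0,1]$.

\smallskip
\noindent$\bullet$ \textit{Step 2: Iteration.}
We use a telescoping argument as in \cite{Mi}. Put
\[
\theta:=\frac{2m+1}{2m+2},\qquad s_j:=\theta^jt,\qquad x_j:=\frac{C_0}{s_j-s_{j+1}},\qquad X_j:=e^{-(2m+1)x_j}\|\psi(s_j)\|.
\]
Then $(2m+2)x_j=(2m+1)x_{j+1}$. Inequality \eqref{eq:interp} on $(s_{j+1},s_j)$, with $\varepsilon=e^{-2x_j}/(2C_1)$, becomes
\[
X_j\leq\tfrac12X_{j+1}+C\mathcal N(\psi).
\]
The sequence $X_j$ is bounded, so $X_0\leq2C\mathcal N(\psi)$. This is the claim, with $M_0=(2m+1)(2m+2)C_0$.
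\end{proof}

The constant in our main results is $M:=2M_0+1$. For $g\in L^2(0,T;\HH^{-1})$ we write
\[
[g]:=\sup_{0<t\leq T}e^{M/t}\|g\|_{L^2(0,t;\HH^{-1})}.
\]
Since $\|K\bar y\|^2_{\HH^{-1}}\leq\langle K\bar y,\bar y\rangle$, condition \eqref{eq:flat} implies $[K\bar y]<\infty$.

Now split $(0,t_1)$ at the points $s_j=2^{-j}t_1$. By \eqref{eq:energy} and Proposition \ref{prop:obs}, we have $\|\psi\|_{L^2(s_{j+1},s_j;\HH^1)}\leq Ce^{2M_0/s_j}\mathcal N(\psi)$. As $\sum_je^{-1/s_j}\leq\sum_js_j=2t_1$, we get
\begin{align}\label{eq:source}
\Big|\int_0^{t_1}\langle g,\psi\rangle\,dt\Big|\leq Ct_1[g]\,\mathcal N(\psi).
\end{align}

\subsection{Null controllability}
For $h\in L^2(0,t_1;H_0^k(B_0))$ put $w_h(t):=\int_0^th\,ds$.

\begin{proposition}\label{prop:null}
Let $[g]<\infty$ and $\eta\in\LL^2$. There is $h$ with
\[
\|h\|_{L^2(0,t_1;H_0^k(B_0))}\leq C_2\big(t_1[g]+e^{M_0/t_1}\|\eta\|\big)
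\]
such that the solution of
\begin{align}\label{eq:near0}
L_V^*z=g+Kw_h\quad\text{on }(0,t_1),\qquad z(t_1)=w_h(t_1)+\eta,
\end{align}
satisfies $z(0)=0$.
\end{proposition}
\begin{proof}
Since $Kw_h=Aw_h$, the function $Z:=z-w_h$ solves $L_V^*Z=g+h-Vw_h$, with $Z(t_1)=\eta$ and $Z(0)=z(0)$. If $L_V\psi=0$, then \eqref{eq:dual} and Fubini's theorem give
\[
(z(0),\psi(0))=(\eta,\psi(t_1))+\int_0^{t_1}\langle g,\psi\rangle\,dt+\int_0^{t_1}\!\!\int_{B_0}h\,U_\psi\,dx\,dt.
\]
By Proposition \ref{prop:obs} and \eqref{eq:source}, the sum of the first two terms on the right is at most $C_2(t_1[g]+e^{M_0/t_1}\|\eta\|)\mathcal N(\psi)$ in absolute value. It is therefore a bounded linear function of $U_\psi\in L^2(0,t_1;H^{-k}(B_0))$. The Hahn--Banach theorem provides $h$, with the stated bound, for which the right-hand side vanishes for all $\psi(0)\in\LL^2$.
\end{proof}

\section{Approximate controllability by oscillations}\label{sec:osc}
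In this section we assume {\bf (H2)}, and fix a trajectory $\bar y$ and times $0<t_1<T_0<T$. The function
\[
G(s):=F'(s)-F'(0)
\]
is continuous, vanishes at $0$, and is not identically zero. There are two possibilities.
\begin{itemize}
\item[{\bf (A1)}] For every $c\neq0$, the function $G(s)-cs$ is unbounded on $\RR$.
\item[{\bf (A2)}] $G(s)=cs+G_0(s)$, with $c\neq0$ and $G_0$ bounded.
\end{itemize}
The reactions \eqref{eq:powers} satisfy {\bf (A1)}, while $F(s)=s^2$ satisfies {\bf (A2)}.

Choose an open interval $I\Subset(t_1,T_0)$, put $D:=B_0\times I$, and take $\chi\in C_c^\infty(B\times(t_1,T_0))$ with $\chi=1$ on $D$. Set
\[
y_*:=(1-\chi)\bar y,\qquad V_*:=R+\FF'(y_*),\qquad g_*:=Ky_*.
\]
Since $y_*=0$ in $D$, for $w\in C_c^\infty(D)$ the adjoint state of $y_*+w$ solves
\begin{align}\label{eq:zw}
L^*_{V_*+G(w)}z=g_*-\Delta w\quad\text{on }(t_1,T),\qquad z(T)=0.
\end{align}
We write $E(w):=z(t_1)$. For $a,b\in L^\infty(D)$, extended by zero, we also write $\mathcal E(a,b):=Z(t_1)$, where
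\[
L^*_{V_*+a}Z=g_*+b\quad\text{on }(t_1,T),\qquad Z(T)=0.
\]
Our aim is to reproduce $\mathcal E(0,h)$, for a given force $h$, by some $E(w)$.

\subsection{Periodic profiles}
Let $\TT:=\RR/\mathbb Z$. A \emph{profile} is a pair of bounded functions $\zeta(\xi)$ and $u(\xi,\sigma)$, defined on $\TT$ and $\TT^2$, such that $\int_\TT\zeta\,d\xi=0$ and $\int_\TT u(\xi,\sigma)\,d\sigma=0$ for all $\xi$. Its mean potential and mean force are
\[
\mathsf a:=\iint_{\TT^2}G(\zeta+u)\,d\xi\,d\sigma,\qquad\mathsf b:=-\iint_{\TT^2}G(\zeta+u)\,\zeta\,d\xi\,d\sigma.
\]

\begin{lemma}\label{lem:cell}
Assume {\bf (A1)}, and let $H>0$ and $\delta\in(0,1)$. There are profiles $\zeta(r,\xi)$, $u(r,\xi,\sigma)$, indexed by $r\in[-H,H]$, which are smooth in all variables, vanish for $r$ near $0$, and satisfy
\[
|\mathsf a(r)|\leq\delta,\qquad|\mathsf b(r)-r|\leq\delta.
\]
\end{lemma}
\begin{proof}
\noindent$\bullet$ \textit{Step 1: Large forces of both signs.}
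Let $N:=H/\delta$. We claim that there are two profiles with
\begin{align}\label{eq:pm}
\pm\mathsf b^\pm>N(1+|\mathsf a^\pm|).
\end{align}
For $S\in\RR$, let $J(S)$ be the set of numbers $\sum_i\theta_iG(s_i)$, where $S=\sum_i\theta_is_i$ ranges over finite convex combinations. Each of them equals $\int_\TT G(S+u(\sigma))\,d\sigma$ for a step function $u$ of mean zero. Given $j_1\in J(S)$ and $j_2\in J(-S)$, take $\zeta=S$ for $\xi\in(0,\frac12)$ and $\zeta=-S$ for $\xi\in(\frac12,1)$, with the corresponding $u$ on each half. This profile has
\[
\mathsf a=\tfrac12(j_1+j_2),\qquad\mathsf b=-\tfrac S2(j_1-j_2).
\]

Suppose first that $J(0)$ is unbounded. Since $J(S)\supset\frac12J(0)+\frac12G(2S)$, all the sets $J(S)$ are unbounded on one and the same side. Take $|S|=2N$ and $j_2=G(-S)$, and let $j_1$ tend to infinity on that side. Then $|\mathsf a|\to\infty$ and $|\mathsf b|/|\mathsf a|\to2N$. The two signs of $S$ give the two signs of $\mathsf b$, and \eqref{eq:pm} follows.

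Suppose now that $J(0)\subset[-C,C]$. Writing $0$ as a convex combination of $s$ and $-s'$, we obtain
\[
\Big|\frac{G(s)}s+\frac{G(-s')}{s'}\Big|\leq\frac Cs+\frac C{s'}\qquad\forall\,s,s'>0.
\]
By Cauchy's criterion, $G(s)/s$ has a common limit $c$ at $\pm\infty$. Letting one variable tend to infinity gives $|G(s)-cs|\leq C$ on $\RR$. By {\bf (A1)}, $c=0$ and $G$ is bounded. Consequently $G(s_0)\in\overline{J(S)}$ for all $s_0$ and $S$: give weight $1-\theta$ to $s_0$, weight $\theta$ to $s_0+(S-s_0)/\theta$, and let $\theta\to0$. Fix $s_0$ with $G(s_0)\neq0$. Choose $j_1$ and $j_2$ within $|G(s_0)|/4$ of $G(s_0)$ and of $G(0)=0$, respectively. Letting $S\to\pm\infty$ gives \eqref{eq:pm}.

The inequalities \eqref{eq:pm} are strict, and $\mathsf a,\mathsf b$ are continuous under bounded a.e.\ convergence. We mollify $u$ in $\sigma$, and multiply $\zeta$ and $u$ by a cut-off in $\xi$ which is symmetric about $\frac12$ and vanishes near $0,\frac12,1$. We may thus assume that $\zeta^\pm\in C_c^\infty(0,1)$ and $u^\pm\in C_c^\infty((0,1)\times\TT)$. We extend them by zero to $\xi>1$.

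\smallskip
\noindent$\bullet$ \textit{Step 2: Dilution.}
Let $\beta:\RR\to[0,1]$ be smooth, with $\beta=0$ near $0$ and $\beta(r)=1$ for $|r|\geq r_1$. For $0<\pm r\leq H$ put $\theta:=r/\mathsf b^\pm\in(0,1)$ and
\[
\zeta(r,\xi):=\beta(r)\zeta^\pm(\xi/\theta),\qquad u(r,\xi,\sigma):=\beta(r)u^\pm(\xi/\theta,\sigma),\qquad\xi\in[0,1].
\]
Extended periodically in $\xi$, these are smooth profiles. Recall that $G(0)=0$. For $|r|\geq r_1$ we get $\mathsf b(r)=\theta\mathsf b^\pm=r$ and $|\mathsf a(r)|=\theta|\mathsf a^\pm|\leq H/N=\delta$. For $|r|\leq r_1$ the integrands vanish when $\xi>\theta$, so $|\mathsf a(r)|+|\mathsf b(r)|\leq Cr_1$ with $C$ independent of $r_1$ and $\beta$. It remains to take $r_1$ small.
\end{proof}

\subsection{Generation of an arbitrary force}
\begin{proposition}\label{prop:force}
Let $\mathcal H$ be a compact subset of a finite-dimensional subspace of $C_c^\infty(D)$, and let $\varepsilon>0$. There is a map $h\mapsto w[h]$ from $\mathcal H$ to $C_c^\infty(D)$, continuous for the $C^2$ norm, such that
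\[
\|E(w[h])-\mathcal E(0,h)\|\leq\varepsilon\qquad\forall\,h\in\mathcal H.
\]
\end{proposition}
\begin{proof}
All terms $O(\cdot)$ below are supported in $D$, measured in $L^\infty$, and uniform in $h\in\mathcal H$.

\smallskip
\noindent$\bullet$ \textit{Step 1: Reduction.}
By \eqref{eq:energy}, there is $\delta\in(0,1)$ such that $\|\mathcal E(a,b)-\mathcal E(0,h)\|<\varepsilon$ whenever $h\in\mathcal H$, $|a|\leq\delta$ and $|b-h|\leq\delta$. We shall construct continuous maps $h\mapsto w_n=w_n[h]$ such that $E(w_n)=Z_n(t_1)$, where
\begin{align}\label{eq:Zn}
L^*_{V_*+a_n}Z_n+e_n\cdot\nabla Z_n=g_*+b_n,\qquad Z_n(T)=0.
\end{align}
Here $a_n,b_n=O(1)$ and $e_n=O(1/n)$, and the following will hold.
\begin{itemize}
\item[(P)] If $h_n\to h$ in $\mathcal H$ along a subsequence, then every weak-$*$ limit point $(a,b)$ of $(a_n[h_n],b_n[h_n])$ along it satisfies $|a|\leq\delta$ and $|b-h|\leq\delta$.
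\end{itemize}
Then one of the maps $w_n$ has the required property. Otherwise there would be $h_n\in\mathcal H$ with $\|E(w_n[h_n])-\mathcal E(0,h_n)\|>\varepsilon$ for all $n$. Passing to a subsequence and applying Lemma \ref{lem:stab}, we would contradict the choice of $\delta$.

We denote by $z_n$ the solution of \eqref{eq:zw} with $w=w_n$.

\smallskip
\noindent$\bullet$ \textit{Step 2: The case {\bf (A1)}.}
Apply Lemma \ref{lem:cell} with $H>\max_{\mathcal H}\|h\|_\infty$. The function $\tilde u(r,\xi,\sigma):=\int_0^\sigma u(r,\xi,\sigma')\,d\sigma'$ is periodic in $\sigma$. With $h=h(x,t)$, define
\[
\zeta_n:=\zeta(h,nx_1),\quad u_n:=u(h,nx_1,n^5t),\quad\pi_n:=n^{-5}\tilde u(h,nx_1,n^5t),\quad w_n:=\zeta_n+u_n.
\]
These functions belong to $C_c^\infty(D)$. Each space derivative costs a factor $n$, so
\[
\Delta\pi_n=O(n^{-3}),\qquad\Delta^2\pi_n=O(n^{-1}),\qquad\pt\Delta\pi_n=\Delta u_n+O(n^{-3}).
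\]
With $a_n:=G(w_n)$, it follows that
\begin{align*}
L^*_{V_*+a_n}\Delta\pi_n&=-\Delta u_n+O(1/n),\\
L^*_{V_*+a_n}\zeta_n&=-\Delta\zeta_n-\pt\zeta_n+(V_*+G(w_n))\zeta_n.
\end{align*}
Hence $Z_n:=z_n-\zeta_n-\Delta\pi_n$ solves \eqref{eq:Zn} with $e_n=0$ and
\[
b_n=\pt h\,(\partial_r\zeta)(h,nx_1)-V_*\zeta_n-G(w_n)\zeta_n+O(1/n).
\]

For $\Theta\in C(\overline D\times\TT^2)$, the functions $\Theta(x,t,nx_1,n^5t)$ converge weakly-$*$ to the mean of $\Theta$ over $\TT^2$. Therefore the first two terms of $b_n$ tend weakly-$*$ to zero, and $(a_n,b_n)\rightharpoonup(\mathsf a(h),\mathsf b(h))$. By uniform continuity, the limits are unchanged if $h$ is replaced by $h_n\to h$. Thus (P) follows from Lemma \ref{lem:cell}.

\smallskip
\noindent$\bullet$ \textit{Step 3: The case {\bf (A2)}.}
Here we use large oscillations in time, modelled on an iterated Lie bracket. Choose $P_1,P_2\in C_c^\infty(D)$ such that $P_1=1$ and $P_2=x_1^2/2$ near the supports of all $h\in\mathcal H$. Let $\ell\subset\RR^2$ be an oriented circle through the origin with $\oint_\ell\gamma_1\,d\gamma_2=-c^{-2}$.

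Consider the closed path in $\RR^3$ that goes straight from $0$ to $(0,0,1)$, follows $\ell\times\{1\}$, returns straight to $0$, and follows $\ell\times\{0\}$ backward. Parametrize it by a smooth map $\gamma:\TT\to\RR^3$, which stops at the corners and vanishes outside a closed arc $\mathcal A$ with $|\mathcal A|\,\|G_0\|_\infty\leq\delta$. Put
\[
\phi(x,t,\sigma):=\gamma_1(\sigma)P_1(x,t)+\gamma_2(\sigma)P_2(x,t)+\gamma_3(\sigma)h(x,t).
\]
In the integral $\int_\TT\phi^j\Delta\partial_\sigma\phi\,d\sigma$, the two vertical segments cancel. The two circles also cancel at the points where $h=0$. At the other points $P_1=1$, $\Delta P_1=0$ and $\Delta P_2=1$. Thus
\begin{align}\label{eq:loop}
\int_\TT\phi^j\Delta\partial_\sigma\phi\,d\sigma=\oint_\ell\big[(\gamma_1+\gamma_2P_2+h)^j-(\gamma_1+\gamma_2P_2)^j\big]d\gamma_2=
\begin{cases}0,&j=0,1,\\-2h/c^2,&j=2.\end{cases}
\end{align}

Define $\phi_n:=n^{-1}\phi(x,t,n^3t)$, $w_n:=\pt\phi_n$ and $\tilde z_n:=e^{-c\phi_n}z_n$. This change of unknown removes the large potential $cw_n$ from \eqref{eq:zw}. Also $e^{-c\phi_n}g_*=g_*$, because $y_*=0$ in $D$. We obtain
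\[
L^*_{V_*+a_n}\tilde z_n+e_n\cdot\nabla\tilde z_n=g_*-e^{-c\phi_n}\Delta w_n,
\]
where
\[
e_n:=-2c\nabla\phi_n=O(1/n),\qquad a_n:=G_0(w_n)-c\Delta\phi_n-c^2|\nabla\phi_n|^2.
\]
Since $G_0(0)=0$, we have $|a_n|\leq\|G_0\|_\infty\one_{\mathcal A}(n^3t)+O(1/n)$. So the weak-$*$ limit points of $a_n$ are bounded by $\delta$.

Expanding the exponential, we find that at $\sigma=n^3t$
\[
-e^{-c\phi_n}\Delta w_n=-\Big(n^2-cn\phi+\frac{c^2}2\phi^2\Big)\Delta\partial_\sigma\phi+O(1/n).
\]
By \eqref{eq:loop}, the main term equals $h+n^2\Xi_n(x,t,\sigma)$, where $\Xi_n$ has mean zero in $\sigma$. The function $\Xi_n$ is supported in $(x,t)$ in a compact subset of $D$, and each of its derivatives is bounded uniformly in $n$ and $h$. Consequently
\[
\pi_n:=n^{-1}\int_0^{n^3t}\Xi_n(x,t,\sigma)\,d\sigma\in C_c^\infty(D)
\]
satisfies $\pt\pi_n=n^2\Xi_n(x,t,n^3t)+O(1/n)$, and $\pi_n$, $\nabla\pi_n$, $\Delta\pi_n$ are $O(1/n)$. Therefore $Z_n:=\tilde z_n+\pi_n$ solves \eqref{eq:Zn} with $b_n=h+O(1/n)$, and (P) holds.

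In both cases $Z_n=z_n$ outside $D$, so $Z_n(t_1)=E(w_n)$ and $Z_n(T)=0$.
\end{proof}

\subsection{Approximate controllability}
\begin{proposition}\label{prop:approx}
Let $\mathcal K\subset C_0^2$ be compact and let $\varepsilon>0$. There is a family of bounded functions $W_\kappa\in\WW(t_1,T)$, $\kappa\in\mathcal K$, with compact support in $B\times[t_1,T_0)$, such that:
\begin{itemize}
\item[(i)] $W_\kappa(t_1)=\kappa$ and $(\pt-\Delta)W_\kappa\in L^2(\Omega\times(t_1,T))$;
\item[(ii)] the solution of \eqref{eq:z} on $(t_1,T)$ with $y=\bar y+W_\kappa$ satisfies $z(t_1)=\kappa+\eta(\kappa)$, where $\eta:\mathcal K\to\LL^2$ is continuous and $\|\eta(\kappa)\|\leq\varepsilon$.
\end{itemize}
\end{proposition}
\begin{proof}
The affine map $h\mapsto\mathcal E(0,h)$, defined on $C_c^\infty(D)$, has dense range in $\LL^2$. Indeed, let $L_{V_*}\psi=0$, with $\psi(t_1)$ orthogonal to the range of its linear part. By \eqref{eq:dual}, $\psi=0$ in $D$. Proposition \ref{prop:cost} and backward uniqueness then give $\psi(t_1)=0$.

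Since $\mathcal K$ is compact, there is a finite-dimensional space $X\subset C_c^\infty(D)$ such that every $\kappa\in\mathcal K$ is within $\varepsilon/3$ of the affine space $\mathcal E(0,X)$. Compose the orthogonal projection onto this affine space with an affine right inverse of $\mathcal E(0,\cdot)|_X$. We get a continuous map $\kappa\mapsto h_\kappa\in X$ with $\|\mathcal E(0,h_\kappa)-\kappa\|\leq\varepsilon/3$. By Proposition \ref{prop:force}, we can arrange that $\|E(w[h_\kappa])-\kappa\|\leq2\varepsilon/3$ on $\mathcal K$.

For a large integer $j$, set
\[
W_\kappa:=-\chi\bar y+w[h_\kappa]+\big(1-j(t-t_1)\big)_+\,\kappa.
\]
Property (i) holds because $(\pt-\Delta)\bar y$ and $\nabla\bar y$ are square integrable in $Q$. By Lemma \ref{lem:stab}, $z(t_1)$ depends continuously on $\kappa$.

Finally, let $j\to\infty$ and $\kappa_j\to\kappa$. The potentials in \eqref{eq:z} converge boundedly a.e.\ to the potential of $y_*+w[h_\kappa]$. The sources differ from $g_*-\Delta w[h_\kappa]$ by terms that tend to zero in $L^2$. By Lemma \ref{lem:stab}, $z(t_1)\to E(w[h_\kappa])$. As $\mathcal K$ is compact, the convergence as $j\to\infty$ is uniform on $\mathcal K$. Hence (ii) holds for large $j$.
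\end{proof}

\section{Proof of the main result}\label{sec:proof}
We use the Kakutani--Fan--Glicksberg theorem \cite{Gl}. It states that a set-valued map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $g:=K\bar y$, so that $[g]<\infty$.

\smallskip
\noindent$\bullet$ \textit{Step 1: Choice of the parameters.}
For $t_1\leq T$, let $\mathcal C$ be the closed unit ball of $L^2(0,t_1;H_0^k(B_0))$ with the weak topology. It is convex, compact and metrizable. By the Arzel\`a--Ascoli theorem, $h\mapsto w_h$ is continuous from $\mathcal C$ to $C([0,t_1];C_0^2)$. Moreover $|w_h|\leq C\sqrt T$. The potentials
\[
V_h:=R+\FF'(\bar y+w_h),\qquad h\in\mathcal C,
\]
are therefore bounded by a number $\Lambda$ that does not depend on $t_1$. Let $C_2$ be the constant of Proposition \ref{prop:null} for this $\Lambda$. Choose first $t_1\in(0,T_0)$, and then $\varepsilon>0$, such that
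\begin{align}\label{eq:choice}
C_2t_1[g]\leq\tfrac12,\qquad C_2e^{M_0/t_1}\varepsilon\leq\tfrac12.
\end{align}
Let $W_\kappa$ and $\eta(\kappa)$ be given by Proposition \ref{prop:approx} for the compact set $\mathcal K:=\{w_h(t_1):h\in\mathcal C\}$.

\smallskip
\noindent$\bullet$ \textit{Step 2: The fixed point.}
For $h\in\mathcal C$, let $\mathcal T(h)$ be the set of all $\tilde h\in\mathcal C$ such that the solution of
\[
L^*_{V_h}z=g+Kw_{\tilde h}\quad\text{on }(0,t_1),\qquad z(t_1)=w_{\tilde h}(t_1)+\eta(w_h(t_1)),
\]
vanishes at $t=0$. This set is convex. It is nonempty by Proposition \ref{prop:null} and \eqref{eq:choice}. The graph of $\mathcal T$ is closed, by Lemma \ref{lem:stab} and the continuity of $h\mapsto w_h$ and of $\eta$. Hence there is $h\in\mathcal T(h)$.

\smallskip
\noindent$\bullet$ \textit{Step 3: Construction of the control.}
Let $\kappa:=w_h(t_1)$. Define $W:=w_h$ on $[0,t_1]$ and $W:=W_\kappa$ on $[t_1,T]$. The two pieces agree at $t_1$. So $W$ is a bounded element of $\WW(0,T)$ with compact support in $B\times[0,T_0)$, and it satisfies $W(0)=0$ and $(\pt-\Delta)W\in L^2(Q)$. Set
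\[
y:=\bar y+W,\qquad v:=\bar v+(\pt-\Delta+R)W+F(\bar y+W)-F(\bar y).
\]
Then $v$ is admissible with trajectory $y$, and $(y,v)=(\bar y,\bar v)$ outside $B\times(0,T_0)$.

By Proposition \ref{prop:approx}, the adjoint state of $y$ satisfies $z(t_1)=\kappa+\eta(\kappa)$. On $(0,t_1)$ it solves $L^*_{V_h}z=g+Kw_h$. Since $h\in\mathcal T(h)$, we get $z(0)=0$, and Lemma \ref{lem:opt} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:powers}]
Take $\bar v=0$. The reactions are increasing and vanish at $0$. Hence the solution $\bar y$ is global, and $|\bar y|\leq Te^{T\|R\|_\infty}\|f\|_\infty$ by comparison. The energy inequality gives
\begin{align}\label{eq:free}
\int_0^t\|\bar y\|_{\HH^1}^2\,ds\leq C\int_0^t\|f\|^2\,ds\leq Ce^{-2M/t}.
\end{align}
So \eqref{eq:flat} holds and Theorem \ref{thm:main} applies.
\end{proof}

\section{The role of the reaction term}\label{sec:role}
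Suppose first that $F=F_\Gamma=0$ and $y^0=0$. Consider the system
\begin{align}\label{eq:adj}
L_R\psi=0,\qquad L_R^*\varphi=K\psi,\qquad\varphi(T)=0.
\end{align}
Let $\bar y$ be the trajectory of the zero control. By \eqref{eq:dual} and the symmetry of $K$, for every control $v$,
\begin{align}\label{eq:lin}
(z(0),\psi(0))=\int_0^T(f,\varphi)\,dt+\iint_{Q_\omega}v\varphi\,dx\,dt,\qquad\int_0^T(f,\varphi)\,dt=\int_0^T\langle K\bar y,\psi\rangle\,dt.
\end{align}

\subsection{Time-independent potentials}
\begin{proof}[Proof of Theorem \ref{thm:linear}(a)]
By \eqref{eq:lin} and the Hahn--Banach theorem, it suffices to show that
\begin{align}\label{eq:goal}
\Big|\int_0^T\langle K\bar y,\psi\rangle\,dt\Big|\leq C\|\varphi\|_{L^2(Q_\omega)}
\end{align}
for all solutions of \eqref{eq:adj}. The operator $A_R:=A+R$ is self-adjoint in $\LL^2$ and has compact resolvent. Let $\mathcal Z$ be the closed span of its eigenfunctions $\mathsf e$ with $K\mathsf e=0$. Both $\mathcal Z$ and $\mathcal Z^\perp$ are invariant under $e^{-tA_R}$, and $K\psi=0$ if $\psi(0)\in\mathcal Z$. We may thus assume that $\psi(0)\in\mathcal Z^\perp$.

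We apply Section \ref{sec:obs} with $t_1=T$ and $V=R$. In $B_0$ we have $\pt U_\psi=\Delta\psi=(\pt+\Delta-R)\varphi$. Hence
\[
U_\psi(t)=\psi(T)+\varphi(t)-\int_t^T(\Delta-R)\varphi\,ds,\qquad\mathcal N(\psi)\leq C\|\psi(T)\|+C\|\varphi\|_{L^2(Q_\omega)}.
\]
As in \eqref{eq:free}, $[K\bar y]<\infty$. In view of \eqref{eq:source}, inequality \eqref{eq:goal} follows once we prove that $\|\psi(T)\|\leq C\|\varphi\|_{L^2(Q_\omega)}$.

Suppose that this fails. Then there are solutions with $\psi_n(0)\in\mathcal Z^\perp$, $\|\psi_n(T)\|=1$ and $\varphi_n\to0$ in $L^2(Q_\omega)$. By Proposition \ref{prop:obs}, $\psi_n(T/2)$ is bounded. Take a weak limit and use the compactness of the semigroup. We obtain a solution of \eqref{eq:adj} on $(T/2,T)$ with
\[
\psi(T/2)\in\mathcal Z^\perp,\qquad\|\psi(T)\|=1,\qquad\varphi=0\ \text{in }\omega\times(T/2,T).
\]
In particular $\Delta\psi=0$ in $B_0\times(T/2,T)$.

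Write $\psi(T/2)=\sum_\lambda\mathsf e_\lambda$, where $A_R\mathsf e_\lambda=\lambda\mathsf e_\lambda$ and the $\lambda$ are distinct. By the uniqueness of the coefficients of a Dirichlet series, $(R-\lambda)\mathsf e_\lambda=\Delta\mathsf e_\lambda=0$ in $B_0$ for each $\lambda$. A nonzero solution of $-\Delta\mathsf e+(R-\lambda)\mathsf e=0$ in $\Omega$ vanishes only on a null set (see \cite{dFG}). So $\mathsf e_\lambda\neq0$ forces $R=\lambda$ a.e.\ in $B_0$, and this can happen for at most one $\lambda$.

It follows that $\psi(t)=e^{-\lambda t}\mathsf e$ for an eigenfunction $\mathsf e\in\mathcal Z^\perp$, and
\[
e^{\lambda t}\varphi(t)=\int_0^{T-t}e^{-s(A_R+\lambda)}K\mathsf e\,ds,
\]
the semigroup being extended to $\HH^{-1}$. Differentiating in $t$, we find that $e^{-sA_R}K\mathsf e$ vanishes in $\omega$ for $0<s<T/2$. By Proposition \ref{prop:cost} it vanishes identically for these $s$. Letting $s\to0$ gives $K\mathsf e=0$. Thus $\mathsf e\in\mathcal Z\cap\mathcal Z^\perp$, a contradiction.
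\end{proof}

\subsection{A counterexample}
\begin{proof}[Proof of Theorem \ref{thm:linear}(b)]
We construct a small $R$ and a solution of \eqref{eq:adj} such that $\varphi\not\equiv0$ and $\varphi=0$ in $Q_\omega$. For any $f\in C_c^\infty(Q)$ with $\iint_Qf\varphi\neq0$, identity \eqref{eq:lin} then shows that $z(0)\neq0$ for every control.

Let $B_1\Subset\OO\setminus\overline\omega$ be a ball. Given functions $\psi>0$ and $\rho$ on $B_1\times[0,T]$, put
\[
R:=\frac{\Delta\psi-\pt\psi}{\psi},\qquad\varphi:=\frac\rho\psi.
\]
Then the first equation of \eqref{eq:adj} holds in $B_1$. The second one, multiplied by $\psi$, becomes
\begin{align}\label{eq:rho}
\psi\Delta\psi+2\nabla\cdot\Big(\rho\,\frac{\nabla\psi}\psi\Big)-\pt\rho-\Delta\rho=0.
\end{align}
This equation contains no time derivative of $\psi$.

Fix radial functions $\rho_0,\rho_1\in C_c^\infty(B_1)$ with $\rho_0\neq0$, $\int\rho_0=0$ and $\int\rho_1=1$. We look for
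\[
\psi=1+u,\qquad\rho=\varepsilon(T-t)\rho_0+\mu(t)\rho_1.
\]
Here $\mu\in C^2([0,T])$ with $\mu(T)=0$, and $u\in C^1([0,T];X)$, where $X$ is the space of radial functions in $C^{2,1/2}(\overline{B_1})$ with $u=\partial_ru=0$ on $\partial B_1$. Let $Y$ be the space of radial functions in $C^{0,1/2}(\overline{B_1})$. Near the origin, the left-hand side of \eqref{eq:rho} is a smooth function of $(u,\mu,\varepsilon)$ with values in $C^1([0,T];Y)$. It vanishes at the origin, where its derivative in $(u,\mu)$ is
\[
(u,\mu)\mapsto\Delta u-\mu'\rho_1-\mu\Delta\rho_1.
\]

This map is an isomorphism. Indeed, for a right-hand side $b$, integration over $B_1$ forces $\mu'=-\int_{B_1}b\,dx$, which determines $\mu$. The Dirichlet problem for $u(t)$ then has a unique solution. It is radial and has zero total flux, so it belongs to $X$.

By the implicit function theorem, \eqref{eq:rho} has a solution with $(u,\mu)=O(\varepsilon)$ for small $\varepsilon\neq0$. Near $\partial B_1$ we have $\rho=0$. There $u$ is radial and harmonic with zero Cauchy data, hence zero. Extend $\psi$ by $1$, and $\varphi$ and $R$ by $0$. Since $\nabla\psi$ is supported in $B_1\Subset\OO$, we have $K\psi=A\psi=-\Delta\psi$, and \eqref{eq:adj} holds with $R_\Gamma=0$. The potential $R$ is continuous and of size $O(\varepsilon)$. Finally, $\varphi\not\equiv0$ because $\rho_0$ and $\rho_1$ are linearly independent.
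\end{proof}

\subsection{A quadratic obstruction}
\begin{proof}[Proof of Proposition \ref{prop:quad}]
Here $K=A$, and by Lemma \ref{lem:opt},
\[
-\pt z+Az+2yz=Ay,\qquad z(0)=z(T)=0.
\]
Write $u=u_{\rm m}+u_\perp$, where $u_{\rm m}$ is the mean of $u$ for the measure $dx+dS$. The operator $A$ is invertible on functions of mean zero. Let $\|y\|_\infty\leq\delta\leq1$ and $\vartheta(t):=\exp(-2\int_0^ty_{\rm m}\,ds)$. Taking means in the equation gives $(\vartheta z_{\rm m})'=2\vartheta\,(y_\perp z_\perp)_{\rm m}$. Therefore
\[
\int_0^T\vartheta\,(y_\perp,z_\perp)\,dt=0,\qquad\sup_t|z_{\rm m}|\leq C\|z_\perp\|_{L^2(0,T;\LL^2)}.
\]
Now test the equation with $\vartheta A^{-1}z_\perp$. The right-hand side contributes $\int_0^T\vartheta\,(y_\perp,z_\perp)\,dt=0$, so
\[
\int_0^T\vartheta\|z_\perp\|^2\,dt=\int_0^T\vartheta\,(y_{\rm m}z_\perp-2yz,A^{-1}z_\perp)\,dt\leq C\delta\int_0^T\vartheta\|z_\perp\|^2\,dt,
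\]
with $C=C(\Omega,T)$. If $C\delta<1$, then $z=0$, and hence $Ay=0$.
\end{proof}

\section{Further comments}\label{sec:comments}
\subsection{On the initial data}
Some condition at $t=0$ is needed in Theorem \ref{thm:main}. Take $\OO=\Omega$ and $\GG=\Gamma$. By maximal regularity, every trajectory satisfies $A(y-e^{-tA}y^0)\in L^2(0,T;\LL^2)$. Duhamel's formula for \eqref{eq:z} then gives
\[
z(0)\in\int_0^TAe^{-2tA}y^0\,dt+\HH^1=\tfrac12y^0+\HH^1.
\]
So no initial state outside $\HH^1$ can be insensitized. We do not claim that \eqref{eq:flat} is optimal.

\subsection{Other boundary conditions}
All our modifications of the state take place inside $B$. The boundary conditions enter the positive results only through the variational setting and the facts recalled in Section \ref{sec:prelim}. For Dirichlet conditions, Proposition \ref{prop:cost} is proved in \cite{FZ}. Hence Theorem \ref{thm:main}, Corollary \ref{cor:powers} and Theorem \ref{thm:linear}(a) hold in that case with the same proofs, with $H_0^1(\Omega)$ in place of $\HH^1$ and no boundary terms. This gives semilinear and variable-potential versions of the insensitizing result of \cite{Gu}.

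\subsection{On the cost and the sources}
Proposition \ref{prop:force} rests on weak convergence, so Theorem \ref{thm:main} comes with no bound on the control. By Proposition \ref{prop:quad}, there is in general no bound on the trajectory that tends to zero with the source. It would be interesting to estimate the cost for the reactions \eqref{eq:powers}, and to extend Corollary \ref{cor:powers} to sources that are only square integrable.

\end{document}
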